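\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\txi}{\tilde\xi}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{The Price of Polynomial-Time Estimation in Loss Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to lower-order factors, how many extra probes polynomial-time loss tomography needs in the worst case. The multicast trees may overlap arbitrarily, and reports may be missing completely at random. We assume independent Bernoulli losses, known trees drawn independently from a fixed distribution, and a known lower bound $\lambda>0$ on the end-to-end pass rates. For $m$ links and $n$ probes, we give a one-pass estimator that solves one convex program per probe and has expected squared Hellinger error at most $(m/n)\,\mathrm{polylog}(mn/\lambda)$. This rate is minimax optimal apart from the logarithms. The estimator is built on an estimating equation whose expectation has no false root. It follows that any accuracy for a link loss rate that can be certified with unlimited computation is attained in polynomial time with $m\,\mathrm{polylog}(mn/\lambda)$ times as many probes. Unless $\mathrm{NP}=\mathrm{RP}$, this factor cannot be reduced to $m^{1-\epsilon}$ for any $\epsilon>0$, and the maximum likelihood estimate cannot be computed in polynomial time.
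\end{abstract}

\section{Introduction}

Loss tomography infers the loss rates of links from end-to-end probes. For one multicast tree with complete data, the maximum likelihood estimator (MLE) solves one polynomial equation per node \cite{CDHT99}. Duffield et al.\ \cite{DHPT06} and Zhu \cite{Zhu12} replaced these equations by explicit formulae. Zhu's aim is an estimator that is easy to compute and about as accurate as the MLE. His principle is to select the correlations that an estimator uses, and he proposes to apply it to missing data and to topologies other than a tree.

In those two settings it has been unclear whether accuracy is compatible even with polynomial running time. The usual method is the EM algorithm \cite{BDPT02,DHTWF02,XMN06}. The least squares estimators of \cite{XMN03} are efficient asymptotically, for a fixed network. The closest results are those of Deng, Li, Zhu and Liu \cite{DLZL16}; see also \cite{Zhu16}. They write the likelihood of several trees as an exponential family and compute the MLE quickly. Their parameterisation gives each link a single subtree loss rate, which presupposes that trees sharing a link coincide below it. This fails if the trees diverge again or if reports are missing. For a related model on one tree, Clancy, Lyu and Roch \cite{CLR25} give finite-sample guarantees when the noise is small and the starting point is near the truth.

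This paper answers the question for arbitrary known trees with independent losses. Its contribution is three-fold:
\begin{itemize}
\item We find an unbiased estimating function whose mean has a nonnegative inner product with the direction to the true parameter, for all trees and all positive pass rates. The mean vanishes only at parameters that cannot be distinguished from the true one (Theorem \ref{identity}, Corollary \ref{root}).
\item We give a polynomial-time estimator whose expected cumulative squared Hellinger error over $n$ probes is at most $m\,\mathrm{polylog}(mn/\lambda)$ (Theorem \ref{main}). Here $m$ is the number of links and $\lambda$ is a known lower bound on the end-to-end pass rates. The bound has no other dependence on depth, degree, overlap or loss rates, and no initial guess is needed.
\item For trees drawn independently from a fixed distribution, we show that $m\,\mathrm{polylog}(mn/\lambda)$ times as many probes make up for the restriction to polynomial time. In the worst case $m^{1-\epsilon}$ times as many do not, unless $\mathrm{NP}=\mathrm{RP}$ (Theorems \ref{upper} and \ref{lower}).
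\end{itemize}
The estimator is not in closed form, and its power of the logarithm is large and has not been optimised.

Several tools come from elsewhere. Scanning the surviving leaves of a tree in order is a device of Benjamini, Pemantle and Peres \cite{BPP95}. Monotone vector fields replace the likelihood of generalised linear models in \cite{JN19}. Our update combines the online Newton step \cite{HAK07} with a logarithmic barrier, as in \cite{LWZ18}. For sparse regression, a statistical gap is derived from worst-case hardness in \cite{ZWJ14}.

Section \ref{s2} sets out the model. Section \ref{s3} analyses the estimating function. Section \ref{s4} adds a second function for small loss rates and defines the estimator, whose error is bounded in Section \ref{s5}. Section \ref{s6} compares it with all other estimators, and Section \ref{s7} concludes.

\section{Assumption, Notation and Statistics}\label{s2}

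\subsection{Assumption}\label{assume}

The network is a directed graph with $m\ge2$ links, covered by a given list of directed paths called \emph{routes}. There are $n\ge2$ probes. Probe $t$ is multicast on a known directed tree $T_t$ whose root-to-leaf paths are routes. We observe which of its leaves, the \emph{receivers}, get the probe. Given $T_t$ and the past, link $e$ passes the probe with probability $\alpha_e^*$, independently of the other links. Every route has pass rate at least $\lambda$, a known number in $(0,1]$.

The trees may have different sources, overlap in any way, and depend on earlier observations. A unicast path is a tree. If a set of receivers that is independent of the losses of a probe fails to report, we prune the tree to the remaining receivers, and ignore the probe if none remains. Thus data missing completely at random are included. If the $T_t$ are drawn independently from one distribution, we call that distribution a \emph{design}.

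\subsection{Notation}

The parameter is $\theta=(-\log\alpha_e)_e$. A star marks a quantity computed under the true parameter $\theta^*$. Unstarred quantities refer to a candidate $\theta$, and $\Delta=\theta^*-\theta$. Expectations are under $\theta^*$. Put
\[
\tau=\lambda/(mn)^3,\qquad L=\log(1/\tau)>4,\qquad
\Theta=\Big\{\theta:\ \theta_e\ge\tau\text{ for all }e,\ \ \sum_{e\in P}\theta_e\le L\text{ for all routes }P\Big\}.
\]
The letter $c$ denotes absolute constants, and $a\lesssim b$ means $a\le L^cb$.

We use the functions
\[
\phi(x)=\exp(x)-1-x,\qquad K(a\|b)=a\,\phi(\log(b/a))=a\log(a/b)-a+b,\qquad \rho(a,b)=(\sqrt a-\sqrt b)^2 .
\]
The following elementary facts are used without comment. The function $\sqrt\rho$ is a metric, and
\[
\rho\le K,\qquad (a-b)^2\le2(a+b)\rho(a,b),\qquad a\le2b+2\rho(a,b).
\]
Also $x^2\lesssim\phi(x)$ for $|x|\le2L$, and $K(a\|b)\lesssim\rho(a,b)$ for $a\le b/\tau$.

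The squared Hellinger distance is $H^2(P,Q)=\sum_y\rho(P(y),Q(y))$. Let $H^2_T(\theta)$ be its value for the two laws, under $\theta^*$ and $\theta$, of the observation of one probe on $T$.

Fix a tree $T$. By merging unbranched paths and inserting lossless dummy links, we regard it as a binary tree with a root link $o$ and fewer than $2m$ links. We index these logical links by $k$ and keep $e$ for physical links. Link $k$ runs from node $f(k)$ to node $k$ and has pass rate $\alpha_k$. The subtree $T(k)$ consists of $k$ and its descendants. Define
\begin{itemize}
\item $A_k$, the pass rate from the source to node $k$, with $A_{f(o)}=1$;
\item $\beta_k$, the probability that a probe at node $k$ reaches a receiver of $T(k)$, with $\beta_k=1$ at a receiver;
\item $g_k=\alpha_k\beta_k$ and $\xi_k=1-g_k$, the pass rate and the loss rate of $T(k)$.
\end{itemize}
Let $\one_{kv}\in\{0,1\}^m$ indicate the physical links between $f(k)$ and a node $v$ of $T(k)$. Then $x_{kv}=-\ip{\one_{kv}}{\Delta}$ is the logarithm of the ratio of the true pass rate of that path to its candidate pass rate.

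At an internal node, the child with the larger $g$ is the \emph{stronger} one, with ties broken by a fixed rule. We order the two children by putting the stronger one first, except that an independent fair coin decides the order when both have $g>1/2$. In a formula about a node $v$, the subscripts $1$ and $2$ denote its first and second child. Sums over $v$ run over internal nodes.

\subsection{Statistics}

Let $U_k$ indicate that some receiver of $T(k)$ gets the probe. Let $C_o=1$, and for $k\ne o$ let $C_k$ be the value of $U$ at the sibling of $k$. The event $C_k=1$ confirms that the probe reached $f(k)$, and it is independent of the links in $T(k)$. Put $w_k=\E C_k$.

The order of the children induces an order of the receivers. Let $J_k$ be the first receiver of $T(k)$ that gets the probe, if there is one. Let $p_{kj}$ be the probability under $\theta$ that $J_k=j$, given that the probe reaches $f(k)$. Then $p_{jj}=\alpha_j$. For an internal node $v$, we have $p_{vj}=\alpha_vp_{1j}$ or $p_{vj}=\alpha_v\xi_1p_{2j}$, according as $j$ lies below the first or the second child.

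Let $\cK$ consist of $o$ and all second children. The paths from $f(k)$ to $J_k$, over all $k\in\cK$ with $C_k=U_k=1$, partition the set of links with $U=1$. Indeed, where both children deliver the probe, the current path continues through the first child and a new path starts at the second.

\section{Problem Formulation and Analysis}\label{s3}

\subsection{Problem and Direction}

We seek one parameter $\theta$ that makes $H_T^2(\theta)$ small on average over the trees in use. Theorem \ref{lower} will show that maximising the likelihood is intractable in general. We therefore look for a computable vector $G$, called a \emph{score}, such that $\E\ip{G}{\Delta}$ bounds $H^2_T(\theta)$ on every tree. Such a bound survives summation over trees, however they overlap.

\subsection{Correlations in First Arrivals}

For each confirmed $k\in\cK$, compare the predicted path to the first receiver with the observed one. This gives the \emph{arrival score} and an accompanying matrix:
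\[
G^{\rm a}=\sum_{k\in\cK}C_k\sum_j\big(p_{kj}-1[J_k=j]\big)\one_{kj},\qquad
M^{\rm a}=\sum_{k\in\cK}C_k\sum_jp_{kj}\one_{kj}\one_{kj}^{\top}.
\]
The score has mean zero when the data are generated by $\theta$. Put $y_k=\log(g_k^*/g_k)$ and $z_k=\log(\beta_k^*/\beta_k)$. At a node $v$, put $u_i=g_i\beta_v^*/\beta_v$ for $i=1,2$, and
\begin{equation}\label{gamma}
\Gamma_v=g_1^*K(g_2^*\|g_2)+g_1^*K(g_2\|u_2)+\xi_2K(g_1^*\|u_1)+\xi_1^*K(g_2^*\|u_2).
\end{equation}

\begin{theorem}\label{identity}
For every tree, every fixed order of the children, and all $\theta,\theta^*\in[0,\infty)^m$,
\begin{equation}\label{id}
\E\ip{G^{\rm a}}{\Delta}=K(g_o^*\|g_o)+\sum_jp_{oj}\phi(x_{oj})
+\sum_vA_v^*\Big(\Gamma_v+g_1^*\sum_jp_{2j}\phi(x_{2j}-y_1)\Big).
\end{equation}
Every term on the right is nonnegative.
\end{theorem}

\begin{IEEEproof}
Let $\bar x_k=\sum_jp_{kj}x_{kj}$. We have $\log(\alpha_k^*/\alpha_k)=y_k-z_k$, so the partition into paths gives
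\[
\ip{G^{\rm a}}{\Delta}=\sum_kU_k(y_k-z_k)-\sum_{k\in\cK}C_k\bar x_k .
\]
Since $\E U_k=A^*_{f(k)}g_k^*=A_k^*\beta_k^*$,
\begin{equation}\label{id1}
\E\ip{G^{\rm a}}{\Delta}=g_o^*y_o-\bar x_o+\sum_vA_v^*\big(g_1^*y_1+g_2^*y_2-\beta_v^*z_v-g_1^*\bar x_2\big).
\end{equation}
Let $V_k=\sum_jp_{kj}\exp(x_{kj})$. At a receiver $V_k=g_k^*$, and at an internal node
\[
V_v=\alpha_v^*(V_1+V_2-g_1V_2),\qquad g_v^*=\alpha_v^*(g_1^*+g_2^*-g_1^*g_2^*).
\]
Subtracting and unrolling the recursion yields
\begin{equation}\label{id2}
0=V_o-g_o^*+\sum_vA_v^*(g_1V_2-g_1^*g_2^*).
\end{equation}
Add (\ref{id2}) to (\ref{id1}). The terms outside the sum give the first two terms of (\ref{id}). From the coefficient of $A_v^*$ subtract
\[
g_1^*\sum_jp_{2j}\phi(x_{2j}-y_1)=g_1V_2-g_1^*g_2-g_1^*\bar x_2+g_1^*g_2y_1 .
\]
What remains is $\xi_2g_1^*y_1+g_2^*y_2-\beta_v^*z_v+g_1^*(g_2-g_2^*)$. Expanding (\ref{gamma}) gives the same expression, because $\xi_2u_1+u_2=\beta_v^*=g_1^*+\xi_1^*g_2^*$.
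\end{IEEEproof}

\subsection{What the Arrival Score Measures}

Until Theorem \ref{main} we take $\theta,\theta^*\in\Theta$, unless stated otherwise. Let $F$ be the average of (\ref{id}) over the coins. Define
\[
D_v=\rho(g_1^*,u_1)+\rho(g_2^*,u_2)+g_2^*\rho(g_1^*,g_1)+g_1^*\rho(g_2^*,g_2),
\]
which is symmetric in the two children, and
\[
\cD_1=\rho(g_o^*,g_o)+\sum_vA_v^*D_v,\qquad \cD_2=\sum_kw_k\,\rho(\xi_k^*,\xi_k).
\]
Note that $\sum_kw_k\rho(g_k^*,g_k)\le\cD_1$.

\begin{lemma}\label{coarse}
For all $\theta,\theta^*\in[0,\infty)^m$ we have $\cD_1\le cF$. For $\theta,\theta^*\in\Theta$ we also have $\E\,\Delta^\top M^{\rm a}\Delta\lesssim F$.
\end{lemma}

\begin{IEEEproof}
Let $\Gamma_v'$ be (\ref{gamma}) with the children exchanged, and let $\bar\Gamma_v$ be the average of $\Gamma_v$ over the coins. If no coin is used at $v$, then $\bar\Gamma_v=\Gamma_v$ and $\xi_2\ge1/2$. Otherwise $\bar\Gamma_v=(\Gamma_v+\Gamma_v')/2$.

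We have $g_1^*\rho(g_2^*,g_2)\le\Gamma_v$ and
\[
\rho(g_2^*,u_2)\le\xi_1^*\rho(g_2^*,u_2)+2g_1^*\rho(g_2^*,g_2)+2g_1^*\rho(g_2,u_2)\le2\Gamma_v .
\]
By symmetry $\rho(g_1^*,u_1)\le2\Gamma_v'$. When no coin is used, the third term of (\ref{gamma}) gives $\rho(g_1^*,u_1)\le2\Gamma_v$. Passing from $g_1^*g_2^*$ through $g_1^*g_2$ and $u_1g_2=g_1u_2$ to $g_1g_2^*$ gives
\[
g_2^*\rho(g_1^*,g_1)\le3\big[g_1^*\rho(g_2^*,g_2)+\rho(g_1^*,u_1)+\rho(g_2^*,u_2)\big].
\]
Hence $D_v\le c\bar\Gamma_v$, which proves the first claim.

For a fixed order,
\[
\E\,\Delta^\top M^{\rm a}\Delta=\sum_jp_{oj}x_{oj}^2+\sum_vA_v^*g_1^*\sum_jp_{2j}x_{2j}^2 .
\]
On $\Theta$, all the quantities $x$, $y$ and $z$ lie in $[-L,L]$. Since $x_{2j}^2\le2(x_{2j}-y_1)^2+2y_1^2$, by (\ref{id}) it suffices to show that $g_1^*g_2y_1^2\lesssim\bar\Gamma_v$. Without a coin,
\[
g_1^*g_2y_1^2\le2g_1^*g_2z_v^2+4\xi_2g_1^*(z_v-y_1)^2\lesssim\Gamma_v .
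\]
With a coin,
\[
g_1^*g_2y_1^2\le2g_1^*g_2z_v^2+g_2^*g_1^*y_1^2+2\xi_2^*g_1^*(z_v-y_1)^2\lesssim\Gamma_v+\Gamma_v' .
\]
\end{IEEEproof}

\begin{corollary}\label{root}
For any design and any $\theta,\theta^*\in[0,\infty)^m$, we have $\E\,G^{\rm a}=0$ if and only if $H_T^2(\theta)=0$ for every tree $T$ of positive probability.
\end{corollary}

\begin{IEEEproof}
If the laws agree, the mean under $\theta^*$ equals the mean under $\theta$, which is zero. If the mean is zero, then $F=0$ on every tree of positive probability. Lemma \ref{coarse} gives $g_k=g_k^*$ for all $k$, and these numbers determine the $\alpha_k$.
\end{IEEEproof}

The next lemma shows that only $\cD_2$ remains to be controlled.

\begin{lemma}\label{chain}
For every order of the children,
\[
H_T^2(\theta)+\sum_{k\in\cK}w_k\sum_j\rho(p_{kj}^*,p_{kj})\lesssim\cD_1+\cD_2+m^2\tau .
\]
\end{lemma}

\begin{IEEEproof}
We use a known chain rule (compare \cite{FKQR21}). If $P$ and $Q$ are laws of $N$ successive discrete variables, with conditional laws $P_i$ and $Q_i$, then
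\begin{equation}\label{cr}
H^2(P,Q)\lesssim\sum_i\E_PH^2(P_i,Q_i)+N\tau .
\end{equation}
To see this, let $Q'$ have conditional laws $Q_i'=(1-\tau)Q_i+\tau P_i$. It is within $N\tau$ of $Q$ in total variation. The Kullback--Leibler divergence of $P_i$ from $Q_i'$ is $\lesssim H^2(P_i,Q_i')\le H^2(P_i,Q_i)$. The chain rule for that divergence then bounds $H^2(P,Q')$.

Generate the observation from the top: first $U_o$, and then $(U_1,U_2)$ at each node with $U_v=1$. This pair has three possible values, with probabilities $(g_1g_2,\ g_1\xi_2,\ \xi_1g_2)/\beta_v$. Let $H_v^2$ be the squared Hellinger distance between its two laws. The triangle inequality gives
\begin{align*}
\beta_v^*H_v^2&=\rho(g_1^*g_2^*,u_1g_2)+\rho(g_1^*\xi_2^*,u_1\xi_2)+\rho(\xi_1^*g_2^*,\xi_1u_2)\\
&\le4D_v+2g_1^*\rho(\xi_2^*,\xi_2)+2g_2^*\rho(\xi_1^*,\xi_1).
\end{align*}
Thus $\sum_v(\E U_v)H_v^2\le4\cD_1+2\cD_2$, and (\ref{cr}) bounds $H_T^2(\theta)$.

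Similarly, generate $J_k$ by drawing $U_k$ and then walking down to $J_k$. With weights $w_k$, the initial draws contribute at most $\cD_1+\cD_2$. A step at $v$ is a function of $(U_1,U_2)$, so it contributes at most $H_v^2$. By the partition into paths, its total weight over $k\in\cK$ is $\E U_v$. Apply (\ref{cr}) to each $J_k$ and sum.
\end{IEEEproof}

\section{Composite Score Estimator}\label{s4}

When $\xi_k$ is small, $\rho(\xi_k^*,\xi_k)$ can be much larger than $\rho(g_k^*,g_k)$. The missing information lies in the rare event that a whole subtree is silent. We now build a score from such events.

\subsection{Windows}

Call $k$ \emph{reliable} if $\txi=\xi_k+\tau\le1/2$, and fix a reliable link. In this subsection all probabilities are conditional on the probe reaching $f(k)$.

Let $k_0=k$, let $k_{i+1}$ be the stronger child of $k_i$, and let $h_i$ be the value of $g$ at the other child. For this purpose a receiver is given two lossless children, so that $h=h^*=1$ and $D=0$ there. Put
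\[
\pi_i=\prod_{j<i}(1-h_j),\qquad q_i=\pi_ih_i ,
\]
and let $r\ge0$ be the first index with $\pi_{r+1}<2\txi$. The \emph{window} of $k$ is $\{k_0,\dots,k_r\}$. Sums over $i$ and $j$ in this subsection end at $r$. Since $\pi_r\ge\tau$,
\begin{equation}\label{mass}
\sum_{i<r}h_i\le L .
\end{equation}

Let $B_i$ be the pass rate from $f(k)$ to node $k_i$, and let $R_i=B_i\beta_{k_i}$ be the probability that $U_{k_i}=1$. Then
\begin{equation}\label{rec}
R_{i+1}=B_ig_{k_{i+1}},\qquad R_i=h_iB_i+(1-h_i)R_{i+1},
\end{equation}
and hence, for $i\le r$,
\begin{equation}\label{zeta}
\pi_i(1-R_i)=\sum_{j\ge i}q_j(1-B_j)+\pi_{r+1}(1-R_{r+1})\le\xi_k .
\end{equation}
In particular $R_i\ge1/2$ for $i\le r$. Because $k_{r+1}$ is a stronger child, $R_{r+1}\ge R_r/2\ge1/4$.

Put $a_i=\sum_{j\ge i}q_jB_j\one_{kk_j}$. We use two statistics with values in $[0,2]$, each paired with a vector:
\[
X^0=1-U_k,\quad a^0=a_0;\qquad\quad X^1=X^0+\sum_iq_i(1-U_{k_i}),\quad a^1=a_0+\sum_ih_ia_i .
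\]
The first measures $\xi_k^*$. The second detects losses low in the window even if the side branches deliver far more often than $\theta$ predicts. For $\kappa=0,1$, let $\mu^\kappa$ be the mean of $X^\kappa$ under $\theta$, and put
\[
d^\kappa=\E X^\kappa-\mu^\kappa,\qquad \ell^\kappa=\ip{a^\kappa}{\Delta},
\]
\[
Q_k=\sum_\kappa\Big[\frac{(\ell^\kappa)^2}{\txi}+\min\Big\{\frac{(d^\kappa)^2}{\txi},|d^\kappa|\Big\}\Big],\qquad
\varepsilon_k=\rho(g_k^*,g_k)+\sum_jB_j^*D_{k_j}.
\]
From (\ref{mass}), (\ref{zeta}) and $B\log(1/B)\le1-B$ we obtain
\begin{equation}\label{small}
a^0\le a^1\le(L+2)a^0,\qquad \mu^\kappa\le(L+2)\xi_k,\qquad \ip{a^\kappa}{\theta}\le(L+2)\xi_k .
\end{equation}

\begin{lemma}\label{window}
For every reliable $k$, $\ \sum_\kappa d^\kappa\ell^\kappa/\txi\ \ge\ L^{-c}Q_k-L^c\varepsilon_k$.
\end{lemma}

\begin{IEEEproof}
Write $\varepsilon=\varepsilon_k$ and $\delta_j=g^*_{k_{j+1}}-g_{k_{j+1}}$. The proof has three steps.

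\emph{1) The $R_j^*$ are close to the $R_j$.} At node $k_j$ label the stronger child 1, so that $g_2=h_j$, and write $D=D_{k_j}$. Since $R_{j+1}=R_jg_1/\beta_{k_j}$,
\[
|R_{j+1}^*-R_{j+1}|\le|R_j^*-R_j|+B_j^*|g_1^*-u_1| .
\]
We have $g_1^*+\xi_1^*g_2^*=u_1+\xi_1u_2$. Also $\beta_{k_j}\ge1/2$, so $u_2\le2h_j$ and $g_2^*\le4h_j+2D$. Therefore
\[
|g_1^*-u_1|\le|u_2-g_2^*|+g_2^*|\delta_j|\le c\big(\sqrt{h_jD}+D\big).
\]
Starting from $|R_0^*-R_0|\le2\sqrt\varepsilon$, the Cauchy--Schwarz inequality and (\ref{mass}) give
\begin{equation}\label{Rclose}
|R_j^*-R_j|\lesssim\sqrt\varepsilon+\varepsilon\qquad(0\le j\le r+1).
\end{equation}

\emph{2) Linearisation.} We claim that
\begin{equation}\label{lin}
|d^\kappa-\ell^\kappa|\lesssim\varepsilon+(\txi\varepsilon)^{1/2}.
\end{equation}
Both $|d^\kappa|$ and $|\ell^\kappa|$ are $\lesssim1$. We may thus assume $\varepsilon\le L^{-c}$, with $c$ so large that (\ref{Rclose}) gives $R_j^*\ge1/8$ for all $j\le r+1$. Then $B_j^*$ and $g^*_{k_{j+1}}$ are at least $1/8$ for $j\le r$, and the definition of $D$ gives
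\[
\sum_j\rho(h_j^*,h_j)\lesssim\varepsilon,\qquad \sum_j(h_j+h_j^*)\delta_j^2\lesssim\varepsilon .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_j|h_j^*-h_j|\lesssim\sqrt\varepsilon,\qquad \sum_j|h_j^*-h_j|\,|\delta_j|\lesssim\varepsilon .
\]
Subtract the second recursion in (\ref{rec}) from its starred version and iterate. As $B_j^*=B_j\exp(x_{kk_j})$, the result is
\begin{equation}\label{exp}
\ip{a_i}{\Delta}-\pi_i(R_i-R_i^*)=\sum_{j\ge i}q_jB_j\phi(x_{kk_j})+\pi_{r+1}(R^*_{r+1}-R_{r+1})+\sum_{j\ge i}\pi_j(h_j^*-h_j)B_j^*\xi^*_{k_{j+1}} .
\end{equation}
We bound the three terms in turn.

First, $x_{kk_j}=\log(R_{j+1}^*/R_{j+1})-\log(g^*_{k_{j+1}}/g_{k_{j+1}})$, and all four probabilities lie in $[1/8,1]$. Hence $\phi(x_{kk_j})\lesssim\varepsilon+\delta_j^2$, and the first term is $\lesssim\varepsilon$. The second term has size $\lesssim\txi\sqrt\varepsilon$ by (\ref{Rclose}). For the third, $\xi_{k_{j+1}}\le1-h_j$ because $k_{j+1}$ is the stronger child. So by (\ref{zeta}),
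\[
(\pi_j\xi_{k_{j+1}})^2\le\pi_j(1-h_j)\xi_{k_{j+1}}=\pi_j(1-\beta_{k_j})\le\xi_k .
\]
Thus $\pi_j\xi^*_{k_{j+1}}\le\sqrt{\xi_k}+|\delta_j|$, and the third term has size $\lesssim(\txi\varepsilon)^{1/2}+\varepsilon$.

Now $\ell^\kappa-d^\kappa$ is a combination of the left sides of (\ref{exp}) with nonnegative weights of total at most $L+2$. This proves (\ref{lin}).

\emph{3) Conclusion.} If $\varepsilon\le\txi$, the lemma follows from (\ref{lin}) and $2d\ell=d^2+\ell^2-(d-\ell)^2$. Suppose $\varepsilon>\txi$. Since $1-\exp(-x)\ge x/(1+L)$ on $[0,L]$,
\[
\E X^1\ge\sum_jq_j(1-B_j^*)\ge\ip{a^0}{\theta^*}/(1+L).
\]
Together with (\ref{small}) and (\ref{lin}), this shows that for some $P=L^c$,
\[
|d^\kappa-\ell^\kappa|\le P\varepsilon,\qquad d^\kappa,\ell^\kappa\ge-P\txi,\qquad \ell^0\le\ell^1+P\txi,\qquad \ell^1\le P(d^1+P\txi).
\]
If $d^\kappa$ and $\ell^\kappa$ have opposite signs, one is at least $-P\txi$ and the other at most $P\varepsilon$. Hence $d^\kappa\ell^\kappa/\txi\ge-P^2\varepsilon$ always. If $\ell^1\ge2P^2\txi$, then $d^1\ell^1\ge(\ell^1)^2/(2P)$. Otherwise $(\ell^1)^2/\txi\le4P^4\varepsilon$. In both cases
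\[
\sum_\kappa d^\kappa\ell^\kappa/\txi\ge(\ell^1)^2/(2P\txi)-4P^3\varepsilon .
\]
Finally, $|\ell^0|\le|\ell^1|+P\txi$ and $|d^\kappa|\le(\ell^\kappa)^2/\txi+\txi+P\varepsilon$. So $Q_k\lesssim(\ell^1)^2/\txi+\varepsilon$, and the lemma follows.
\end{IEEEproof}

\subsection{Silence Score}

Overlapping windows would count one loss many times, so we select disjoint ones at random. Say that $k'$ \emph{covers} $k$ if $k'$ is reliable, $k\ne k'$, and $k$ lies in the window of $k'$. Mark each logical link independently with probability $\nu=1/(6L)$. A reliable link $k$ is \emph{used} if
\begin{itemize}
\item $k$ is marked, $C_k=1$, and the sibling of $k$ (if any) is unmarked; and
\item no marked $k'$ with $C_{k'}=1$ covers $k$.
\end{itemize}
Two windows can meet only if one contains the top link of the other, so the windows of used links are disjoint. The event that $k$ is used does not depend on the losses in $T(k)$. Let $\tilde w_k$ be its probability. With $X^\kappa$, $\mu^\kappa$, $a^\kappa$ and $\txi$ computed for each $k$, define
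\[
G^{\rm s}=\sum_{k\text{ used}}\sum_\kappa\frac{(X^\kappa-\mu^\kappa)\,a^\kappa}{\txi},\qquad
M^{\rm s}=\sum_{k\text{ used}}\sum_\kappa\frac{a^\kappa(a^\kappa)^\top}{\txi},\qquad
\cQ=\sum_{k\text{ reliable}}\tilde w_kQ_k .
\]

\begin{lemma}\label{fine}
We have $\E\ip{G^{\rm s}}{\Delta}\ge L^{-c}\cQ-L^c\cD_1$ and $\cD_2\lesssim\cQ+\cD_1+m\tau$.
\end{lemma}

\begin{IEEEproof}
The number $\tilde w_kB_j^*$ is the probability that $k$ is used and the probe reaches node $k_j$. For a given node $v=k_j$, these events are disjoint as $k$ varies. Hence $\sum_k\tilde w_k\varepsilon_k\le2\cD_1$, and Lemma \ref{window} gives the first claim.

For the second claim, if $k$ is not reliable then $\xi_k\ge1/4$ and $\rho(\xi_k^*,\xi_k)\le16\rho(g_k^*,g_k)$. These links contribute at most $16\cD_1$. If $k$ is reliable, then
\begin{equation}\label{rhoQ}
\rho(\xi_k^*,\xi_k)\le\min\{(d^0)^2/\xi_k,|d^0|\}\le2Q_k+2\tau .
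\end{equation}
It remains to compare $w_k$ with $\tilde w_k$.

Let $s_k$ be the value of $g$ at the sibling of $k$, with $s_o=s_o^*=1$. Call $k$ \emph{exceptional} if it is a reliable stronger child and $s_k^*>2s_k$. For such a link $s_k^*\le cD_{f(k)}$. If $g_k^*\ge1/4$, this follows from the term $g_k^*\rho(s_k^*,s_k)$. Otherwise it follows from the term $s_k^*\rho(g_k^*,g_k)$, as $g_k\ge1/2$. Therefore
\begin{equation}\label{exc}
\sum_{k\text{ exceptional}}w_k\le c\,\cD_1 .
\end{equation}

Given $C_k=1$, a link $k'$ covering $k$ has $C_{k'}=1$ with probability $s_{k'}^*$. All links covering $k$ lie in the window of the highest one. By (\ref{mass}), the sum of $s_{k'}^*$ over the non-exceptional ones is at most $1+2L\le1/(2\nu)$. Let $S_k$ be the sum over the exceptional ones. For reliable $k$, a union bound gives $\tilde w_k\ge\nu(1-\nu)w_k(1/2-\nu S_k)$, so
\[
w_k\lesssim\tilde w_k+w_kS_k .
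\]
If $k$ is reliable, non-exceptional and covered by $k'$, then $w_ks^*_{k'}\le2s_kw_{k'}$. By (\ref{mass}) and (\ref{exc}), the sum of $w_kS_k$ over the reliable non-exceptional links is thus $\lesssim\cD_1$. Combining this with (\ref{rhoQ}), (\ref{exc}) and $\rho(\xi_k^*,\xi_k)\le1$ completes the proof.
\end{IEEEproof}

\subsection{The Estimator}

The composite score and its matrix are
\[
G=L^{c_1}G^{\rm a}+G^{\rm s},\qquad M=M^{\rm a}+M^{\rm s}.
\]
Let $\cE=\E\ip{G}{\Delta}$. By Lemmas \ref{coarse} and \ref{fine}, we can fix the absolute constant $c_1$ so that $F+\cQ\lesssim\cE$. Since $\E\,\Delta^\top M^{\rm s}\Delta\le\cQ$, Lemmas \ref{coarse}, \ref{chain} and \ref{fine} then give
\begin{equation}\label{key}
\E\,\Delta^\top M\Delta\lesssim\cE,\qquad H_T^2(\theta)+\cD_1+\cD_2\lesssim\cE+m^2\tau .
\end{equation}

Let $\Lambda=L^{c_2}$, where the absolute constant $c_2$ is chosen last. No constant hidden in $\lesssim$ depends on $c_2$. Start from $W_0=I$ and the maximiser $\theta^{(1)}$ of $\sum_e\log\theta_e$ on $\Theta$. After probe $t$, compute $G_t$ and $M_t$ at $\theta^{(t)}$ on the tree $T_t$, with fresh coins and marks. Then set
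\begin{equation}\label{update}
W_t=W_{t-1}+M_t/\Lambda,\qquad
\theta^{(t+1)}=\arg\max_{\theta\in\Theta}\big\{\ip{G_t}{\theta}-\Psi_t(\theta,\theta^{(t)})\big\},
\end{equation}
where
\[
\Psi_t(\theta,\theta')=\tfrac12(\theta-\theta')^\top W_t(\theta-\theta')+\Lambda\sum_e\Big(\frac{\theta_e}{\theta_e'}-1-\log\frac{\theta_e}{\theta_e'}\Big).
\]
Each update is a convex program in $m$ variables. The final estimate $\hat\theta$ is $\theta^{(t)}$ for a uniformly random $t\in\{1,\dots,n\}$.

\section{Properties of the Composite Score Estimator}\label{s5}

We first split the score into two parts. The quadratic term of $\Psi_t$ will absorb one of them, and the logarithmic term will absorb the other.

\begin{lemma}\label{split}
We can write $G=Z+\sigma$ so that, for every fixed positive definite matrix $W$,
\begin{equation}\label{noise}
\E\,Z^\top(W+M/\Lambda)^{-1}Z\lesssim\Lambda\,\E\log\frac{\det(W+M/\Lambda)}{\det W},
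\end{equation}
and
\begin{equation}\label{signal}
\max_e|\theta_e\sigma_e|\lesssim1,\qquad \E\sum_e\theta_e^2\sigma_e^2\lesssim\cE+m^2\tau .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Call a pair $(k,j)$ \emph{regular} if $p_{kj}^*\le2p_{kj}$, and a pair $(k,\kappa)$ regular if $|d^\kappa|\le\txi$. Put
\[
Z^{\rm a}=\sum_{k\in\cK}C_k\sum_{j\text{ regular}}\big(p_{kj}^*-1[J_k=j]\big)\one_{kj},\qquad
Z^{\rm s}=\sum_{k\text{ used}}\ \sum_{\kappa\text{ regular}}\frac{(X^\kappa-\mu^\kappa-d^\kappa)\,a^\kappa}{\txi},
\]
and let $Z=L^{c_1}Z^{\rm a}+Z^{\rm s}$. It suffices to prove the bounds for the arrival and silence parts separately.

\emph{1) Martingale property.} Condition on the coins and marks. Call $k$ \emph{active} if $C_k=1$, in the case of $Z^{\rm a}$, or if $k$ is used, in the case of $Z^{\rm s}$. This event depends only on losses outside $T(k)$. We order the terms so that, when $k$ is active, all earlier terms and their activity indicators also depend only on losses outside $T(k)$.

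For $Z^{\rm a}$, use depth-first order. Only the variables $J_{k'}$ of ancestors $k'$ of $k$ could depend on $T(k)$. They do not, because $C_k=1$ provides a receiver that gets the probe and precedes all those of $T(k)$.

For $Z^{\rm s}$, order the links by depth. When $k$ is used, $U=1$ at all its proper ancestors, so no value of $U$ outside $T(k)$ depends on $T(k)$. The activity of an earlier link involves $T(k)$ only if that link is the sibling of $k$, and the sibling is unmarked and thus inactive. The window of an earlier used link cannot enter $T(k)$, since it would then contain $k$.

Thus each term has mean zero given the earlier terms, their indicators and its own indicator. Its conditional covariance is at most $L^c$ times the corresponding summand $M_{(i)}$ of $M^{\rm a}$ or $M^{\rm s}$. For $Z^{\rm a}$ this follows from $p^*_{kj}\le2p_{kj}$. For $Z^{\rm s}$ it follows from $\mathrm{Var}\,X^\kappa\le2(\mu^\kappa+d^\kappa)\lesssim\txi$.

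\emph{2) Proof of (\ref{noise}).} This is a standard calculation \cite{LW82}. Let $Y_i$ be the sum of the first $i$ terms, and let $W_{(i)}=W+\Lambda^{-1}\sum_{i'\le i}M_{(i')}$. The matrix $W_{(i)}$ is determined by the first $i$ indicators, so
\[
\E\,Y_i^\top W_{(i)}^{-1}Y_i\le\E\,Y_{i-1}^\top W_{(i-1)}^{-1}Y_{i-1}+L^c\,\E\,\mathrm{tr}\big(W_{(i)}^{-1}M_{(i)}\big).
\]
The trace is at most $\Lambda\log(\det W_{(i)}/\det W_{(i-1)})$. Sum over $i$ and use $W_{(i)}\preceq W+M/\Lambda$.

\emph{3) Proof of (\ref{signal}) for the arrival part.} The remainder is $\sigma^{\rm a}=\sum_{k\in\cK}C_k\sum_jb_{kj}\one_{kj}$. Here $b_{kj}=p_{kj}-p_{kj}^*$ for regular pairs and $b_{kj}=p_{kj}-1[J_k=j]$ otherwise. With $\omega_{kj}=p_{kj}+1[J_k=j]$, in both cases
\[
|b_{kj}|\le\omega_{kj},\qquad \E\big[b_{kj}^2/\omega_{kj}\mid C_k=1\big]\le18\,\rho(p_{kj}^*,p_{kj}).
\]
For every physical link $e$,
\begin{equation}\label{overlap}
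\sum_{k\in\cK}C_k\sum_j\omega_{kj}(\one_{kj})_e\le3 .
\end{equation}
Indeed, the observed paths are disjoint and contribute at most 1. Our order of the children ensures $\xi_1g_2\le g_1$. Under $\theta$, the walk to the first receiver therefore takes a second child with conditional probability at most $1/2$. So the successive members of $\cK$ at or above $e$ contribute at most $1,1/2,1/4,\dots$ through the $p_{kj}$.

By (\ref{overlap}) we have $|\sigma_e^{\rm a}|\le3$ and $(\sigma_e^{\rm a})^2\le3\sum_{k,j}C_k(\one_{kj})_e\,b_{kj}^2/\omega_{kj}$. The sum of $\theta_e^2$ along a route is at most $L^2$. Hence $\E\sum_e\theta_e^2(\sigma_e^{\rm a})^2\lesssim\sum_{k\in\cK}w_k\sum_j\rho(p^*_{kj},p_{kj})$ for each order, and Lemma \ref{chain} and (\ref{key}) apply.

\emph{4) Proof of (\ref{signal}) for the silence part.} A used link contributes two vectors of the form $b\,a^\kappa/\txi$. Here $b=d^\kappa$ in the regular case and $b=X^\kappa-\mu^\kappa$ otherwise, so $|b|\le2$. By (\ref{small}), $\sum_e\theta_ea_e^\kappa/\txi\lesssim1$. Different used links have disjoint windows. It thus suffices to show that $\E[b^2\mid k\text{ used}]\lesssim Q_k$. In the regular case $b^2\le(d^\kappa)^2/\txi\le Q_k$. In the other case the conditional mean of $b^2$ is at most $2(d^\kappa+2\mu^\kappa)\lesssim|d^\kappa|\le Q_k$.
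\end{IEEEproof}

For a design, let $\bar H^2(\theta)$ be the average of $H_T^2(\theta)$ over the trees.

\begin{theorem}\label{main}
There is an absolute constant $c$ such that, under the assumptions of Section \ref{assume}, the iterates (\ref{update}) satisfy
\[
\E\sum_{t=1}^nH^2_{T_t}(\theta^{(t)})\le mL^c,\qquad L=\log(m^3n^3/\lambda).
\]
If the trees follow a design, then $\E\,\bar H^2(\hat\theta)\le mL^c/n$. The estimator can be implemented in time polynomial in $m$, $n$, $L$ and the number of routes.
\end{theorem}

\begin{IEEEproof}
Adding $\tau$ to every coordinate of $\theta^*$ puts it in $\Theta$. This changes the law of one probe by at most $m\tau$ in total variation, and that of the whole experiment by at most $nm\tau$. The sum to be bounded is at most $2n$, and $n^2m\tau\le1$. By the triangle inequality we may therefore assume $\theta^*\in\Theta$.

Let $\Delta_t=\theta^*-\theta^{(t)}$. The function $\Psi_t$ is a Bregman divergence, so the first-order optimality condition for (\ref{update}) gives
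\begin{equation}\label{three}
\ip{G_t}{\Delta_t}\le\Psi_t(\theta^*,\theta^{(t)})-\Psi_t(\theta^*,\theta^{(t+1)})+\Omega_t,\qquad
\Omega_t=\ip{G_t}{\theta^{(t+1)}-\theta^{(t)}}-\Psi_t(\theta^{(t+1)},\theta^{(t)}).
\end{equation}
Apply Lemma \ref{split} given the past and $T_t$. For $|\zeta|\le1/2$,
\[
\sup_{x>0}\{\zeta(x-1)-(x-1-\log x)\}=-\zeta-\log(1-\zeta)\le\zeta^2 .
\]
By (\ref{signal}), this applies to $\zeta=\theta_e^{(t)}\sigma_{t,e}/\Lambda$ once $c_2$ is large. Pairing $Z_t$ with the quadratic term and $\sigma_t$ with the logarithmic term, we get
\[
\Omega_t\le\tfrac12Z_t^\top W_t^{-1}Z_t+\Lambda^{-1}\sum_e(\theta_e^{(t)}\sigma_{t,e})^2 .
\]
Next,
\[
\Psi_t(\theta^*,\theta^{(t)})=\Psi_{t-1}(\theta^*,\theta^{(t)})+\Delta_t^\top M_t\Delta_t/(2\Lambda),
\]
and the choice of $\theta^{(1)}$ gives $\Psi_0(\theta^*,\theta^{(1)})\le mL^2/2+\Lambda m\log(L/\tau)$. The entries of $W_n$ are bounded by a fixed power of $1/\tau$, so $\log\det W_n\lesssim m$.

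Let $S=\E\sum_t\ip{G_t}{\Delta_t}$, which is finite. Summing (\ref{three}) and using (\ref{key}), (\ref{noise}) and (\ref{signal}) yields
\[
S\le L^c\Lambda m+(L^c/\Lambda)(S+nm^2\tau),
\]
with $c$ independent of $c_2$. Choose $c_2$ so large that also $L^c/\Lambda\le1/2$. Then $S\le3L^c\Lambda m$, and (\ref{key}) gives the first bound. Under a design, $T_t$ is independent of $\theta^{(t)}$, which gives the second.

The proof tolerates an error of $1/n$ in each optimality condition. The polytope $\Theta$ contains $[\tau,2\tau]^m$ and lies in $[\tau,L]^m$. On it, the first two derivatives of each objective are bounded by a fixed power of $1/\tau$. The ellipsoid method \cite{GLS88} therefore reaches this accuracy in polynomial time. The iterates can be rounded to have rational pass rates, and the scores are computed from them by the recursions above.
\end{IEEEproof}

The order $m/n$ cannot be improved for $n\ge m$. With $m$ single-link routes used equally often, the problem is that of estimating $m$ Bernoulli parameters from about $n/m$ trials each.

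\section{Estimator Evaluation}\label{s6}

We now turn to individual links, and compare the estimator with procedures of unlimited running time. Throughout this section the trees follow a design.

\begin{definition}
We say that $n$ probes \emph{determine} link $e$ to within $\delta$ at $\theta^*$ if some confidence interval for $\alpha_e$, based on $n$ probes, has the following two properties. Its coverage is at least $0.9$ under every $\theta\in[0,\infty)^m$. Under $\theta^*$, its length is at most $\delta$ with probability at least $0.9$.
\end{definition}

\subsection{Probes That Suffice}

\begin{theorem}\label{upper}
Under the assumptions of Section \ref{assume}, for every $n$ there is $n'\le mn\,\mathrm{polylog}(mn/\lambda)$ such that the estimator, run on $n'$ probes from any design, has the following property with probability at least $0.9$. For every $e$ and $\delta$ such that $n$ probes determine $e$ to within $\delta$ at $\theta^*$, we have $|\hat\alpha_e-\alpha_e^*|\le\delta$.
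\end{theorem}

\begin{IEEEproof}
By Theorem \ref{main} and Markov's inequality, we can choose $n'$ of the stated size so that $\bar H^2(\hat\theta)\le1/(4n)$ with probability at least $0.9$.

The rest is Le Cam's two-point argument \cite{LC73}. Fix any $\theta$ with $\bar H^2(\theta)\le1/(4n)$. The laws of $n$ probes under $\theta$ and $\theta^*$ are within $1/2$ in total variation. Under $\theta^*$, the interval of the definition thus contains $\alpha_e$ with probability at least $0.4$. With probability at least $0.8$, it contains $\alpha_e^*$ and has length at most $\delta$. These events intersect, so $|\alpha_e-\alpha_e^*|\le\delta$.
\end{IEEEproof}

\subsection{Probes That Are Necessary}

We use two published results.

\emph{Label cover} \cite{ALMSS98,Raz98}. For every $r$ there are $q$ and a polynomial-time map from Boolean formulae to bipartite graphs, with a function $\pi_{uv}:[q]\to[q]$ on each edge $uv$, as follows. If the formula is satisfiable, some labelling $l$ of the vertices has $\pi_{uv}(l_u)=l_v$ on every edge. If it is not, every labelling satisfies less than a fraction $1/r^2$ of the edges. In the second case the vertices cannot be given lists of at most $r$ labels that contain a satisfying pair for every edge, as choosing labels at random from the lists shows.

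\emph{Unique solutions} \cite{VV86}. If a randomised polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

\begin{theorem}\label{lower}
Fix $\epsilon\in(0,1)$ and $\delta\in(0,1/4)$, and suppose $\mathrm{NP}\ne\mathrm{RP}$.
\begin{enumerate}
\item No randomised polynomial-time estimator has the following property for all designs: whenever $n$ probes determine link $e$ to within $\delta$ at $\theta^*$, its estimate of $\alpha_e^*$ from $\lceil m^{1-\epsilon}\rceil n$ probes has error less than $1/4$ with probability at least $2/3$. This holds even if every link has pass rate $1$ or $1/2$, and $n$, $1/\lambda$ and the number of trees are bounded by a polynomial in $m$ that depends on $\epsilon$ and $\delta$.
\item No randomised polynomial-time algorithm finds, with probability at least $2/3$ for all trees and all data, a parameter whose log-likelihood is within $1$ of the supremum.
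\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The symbols introduced in this proof are local to it, and the constants in $O(\cdot)$ may depend on $\epsilon$ and $\delta$. Put $\eta=\epsilon/5$ and $r=\lceil2/\eta\rceil$. Take $q$ from the label cover theorem, and put $s=\lceil8q/\delta\rceil$.

\emph{1) A linear system.} Take a formula with exactly one satisfying assignment, and choose one of its variables. Let $b^*$ be the value of this variable in that assignment. It suffices to find $b^*$ with probability at least $0.6$, since repetition then recovers the whole assignment.

For $b=0,1$, set the variable to $b$ and form the label cover instance. Introduce unknowns $z_0$ and $z_1$, and an unknown $z_{bul}$ for each vertex $u$ of instance $b$ and each label $l$. For all vertices $u$, edges $uv$ and labels $l'$, impose
\begin{equation}\label{system}
z_0+z_1=1,\qquad \sum_lz_{bul}+(1-z_b)=1,\qquad \sum_{l:\,\pi_{uv}(l)=l'}z_{bul}+(1-z_{bvl'})=1 .
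\end{equation}
A satisfying labelling of instance $b^*$ gives a solution $z^*$ with entries in $\{0,1\}$ and $z^*_1=b^*$.

Let $N$ be the total number of unknowns and equations. Let $d=2^\ell$ be the least power of two that exceeds both $N^{1/\eta}$ and a sufficiently large constant. The terms $o(1)$ below tend to zero as $d\to\infty$.

\emph{2) The network.} For each unknown $z_i$, create $ds\ell$ \emph{on-links} of pass rate $2^{-z_i^*}$ and $(s-1)\ell$ \emph{off-links} of pass rate $2^{-(1-z_i^*)}$. All these links are vertex-disjoint. Wherever a tree uses two of them in succession, join them by a \emph{connector} link of pass rate 1. The design is uniform on the following trees.
\begin{itemize}
\item Each connector alone.
\item Each path formed by an on-link and an off-link of the same unknown.
\item For each equation in (\ref{system}), a path with an on-link for each term $z_i$ and an off-link for each term $1-z_i$.
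\item For each unknown, a \emph{fan}: all its off-links in series, followed by $d$ branches of $s\ell$ on-links each.
\end{itemize}
We call the first three kinds \emph{paths}. The design can be built without knowing $z^*$. It has $O(m)$ trees, and $d\le m=O(Nd\ell^2)\le d^{1+2\eta}$. We may take $\lambda=d^{-s}$.

The true pass rate of each path is known in advance: it is 1 for a connector and $1/2$ otherwise. A fan delivers a probe to some receiver with probability at most $d^{1-s}$. If $z_i^*=0$, this is the pass rate of its off-links in series. If $z_i^*=1$, each of its $d$ branches has pass rate $d^{-s}$.

Fix one on-link for each unknown, and let $e$ be the one for $z_1$. Then $\alpha_e^*=2^{-b^*}$, so an error less than $1/4$ reveals $b^*$.

\emph{3) Plausible parameters.} Put $g_0=d^{2-s-\eta}/8$. Call $\theta$ \emph{plausible} if two conditions hold. The base-two logarithm of the pass rate of every path is within $\ell^{-2}$ of its true value, and every fan delivers with probability less than $g_0$. We claim that a plausible $\theta$ has $|\alpha_e-\alpha_e^*|\le\delta/2$.

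Define $z_i\ge0$ by letting $2^{-z_i}$ be the pass rate, under $\theta$, of the fixed on-link of that unknown. The paths of the first two kinds show that all its on-links have pass rate $2^{-z_i+O(\ell^{-2})}$, and all its off-links $2^{-(1-z_i)+O(\ell^{-2})}$. Those of the third kind then show that (\ref{system}) holds up to $o(1)$.

In the fan of $z_i$, the part in series therefore has pass rate at least $d^{-(s-1)(1-z_i)}/2$, and each branch at least $d^{-sz_i}/2$. If $1/s\le z_i\le\eta$, the fan would deliver with probability at least
\[
\tfrac12d^{-(s-1)(1-z_i)}\cdot\tfrac14d^{1-sz_i}=\tfrac18d^{2-s-z_i}\ge g_0 .
\]
So $z_i\ge1/s$ implies $z_i>\eta$.

Let $b=1-b^*$, and suppose $z_b>3q/s$. Give each vertex $u$ of instance $b$ the list $\{l:z_{bul}>\eta\}$, which has at most $r$ labels. For any edge $uv$, the second equation gives a label $l$ with $z_{bul}>2/s$. The third then gives $z_{bvl'}>1/s$ for $l'=\pi_{uv}(l)$. Both labels are listed, which is impossible for every edge because instance $b$ comes from an unsatisfiable formula. Hence $z_b\le3q/s$. It follows that $|z_1-z_1^*|\le3q/s+o(1)\le\delta/2$, which proves the claim.

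\emph{4) The link is determined.} Let $n_0=\lceil10/g_0\rceil\ge d$, and let $n$ be $n_0$ times the number of trees. Call the data from $n$ probes \emph{typical} if no fan delivers, every path is used at least $n_0/2$ times, and every path has an observed pass rate within $\ell^{-2}/10$ of its true value. Report the interval $\alpha_e^*\pm\delta/2$ if the data are typical, and $[0,1]$ otherwise. This interval can be computed by exhaustive search.

Under $\theta^*$, the expected number of fan deliveries is at most
\begin{equation}\label{rare}
Nn_0d^{1-s}=O(d^{2\eta-1}).
\end{equation}
Together with the Chernoff and Hoeffding bounds, this shows that the data are typical with probability $1-o(1)$.

Suppose $\theta$ is not plausible. Then either the pass rate of some path differs from its true value by at least $\ell^{-2}/4$, or some fan delivers with probability at least $g_0$. Under $\theta$, the data are typical with probability $o(1)$ in the first case and at most $\exp(-10)$ in the second. With step 3, the coverage is at least $0.9$ under every $\theta$. Thus $n$ probes determine $e$ to within $\delta$.

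\emph{5) The reductions.} We can simulate $\lceil m^{1-\epsilon}\rceil n$ probes without knowing $z^*$. Draw the trees from the design, draw the outcomes on paths from their known laws, and declare every fan silent. By (\ref{rare}), the error in total variation is
\[
O\big(d^{(1+2\eta)(1-\epsilon)+2\eta-1}\big)=O(d^{-\eta}).
\]
An estimator as in part 1 would find $b^*$ from the simulated data with probability at least $0.6$, in polynomial time. This proves part 1.

For part 2, take $2n_0$ probes on each tree, with all fans silent and every path showing exactly its true pass rate. Then $\theta^*$ maximises the log-likelihood of each path, and its log-likelihood on the fans is $-o(1)$. A parameter within 1 of the supremum therefore falls short of the best possible value by at most 2 on each tree. By Pinsker's inequality on the paths, and since $2n_0g_0>2$ on the fans, it is plausible. By step 3 it reveals $b^*$.
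\end{IEEEproof}

\section{Conclusion and Future Works}\label{s7}

For known trees and independent losses, the minimax Hellinger rate of loss tomography is attained in polynomial time, up to powers of $\log(mn/\lambda)$. This holds however the trees overlap, and with reports missing completely at random. For individual links, computation has a cost. When $n$ and $1/\lambda$ are polynomial in $m$, and $\mathrm{NP}\ne\mathrm{RP}$, the worst-case factor in the number of probes is at most $m\,\mathrm{polylog}(m)$ and cannot be reduced to $m^{1-\epsilon}$. The selection of correlations proposed in \cite{Zhu12} thus has a counterpart for general topologies, although no explicit estimator computable in polynomial time can match unlimited computation there.

Three questions remain. The hard instances use routes with polynomially small pass rates, and we do not know whether a gap persists when $\lambda$ is a constant. We do not know whether the dependence on $\lambda$ in Theorem \ref{main} can be removed. Finally, the logarithmic factors would have to be reduced before the estimator could compete with EM in practice.

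\end{document}
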